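# Learnability against Second-Guessing Experts Is Undecidable from Five Outcomes On

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-guessing expert gives advice that depends continuously on the learner's forthcoming prediction. We ask whether one can tell, from the description of a game of prediction, if the learner has any loss bound against such experts. For ordinary experts and bounded losses a bound always exists. For second-guessing experts we show that it exists exactly when a certain continuous mapping does not. This criterion covers games with three outcomes to which the known defensive forecasting theorem does not apply. For games whose prediction set is a rational polyhedron, the existence of a loss bound is algorithmically decidable if there are at most four outcomes, and undecidable for every larger number of outcomes. Finally, we consider the Brier game with experts who see the learner's decision rather than the resulting forecast. There the regret is either constant or linear, and an algorithm can tell which if and only if the number of outcomes is two or odd.

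## 1 Introduction

In prediction with expert advice, Learner predicts a sequence of outcomes and tries to lose not much more than each member of a pool of experts; see [4]. The classical guarantees have the form

$$L_N\le cL_N^\theta+a^\theta\qquad\text{for all steps }N\text{ and all experts }\theta, \tag{1}$$

where $L_N$ and $L_N^\theta$ are the cumulative losses of Learner and of Expert $\theta$. For ordinary experts, the best constants were found by Vovk [17].

Second-guessing experts announce continuous functions of Learner's next prediction. They were introduced by Vovk [18] for two outcomes and studied by Chernov, Kalnishkan, Zhdanov and Vovk [5] for any finite number of outcomes. It is shown in [5] that second-guessing costs nothing in mixable games. For other games, that paper gives a sufficient condition for (1) and observes that a disconnected prediction set can make (1) impossible. It then modifies the sets of permitted predictions so that the difficulty disappears. Related comparators appear in the study of internal regret and $\Phi$-regret [15, 11, 8]. There the decision set is usually convex, or made convex by randomization, so the necessary fixed points exist.

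In this paper the game is left unmodified, and the question is the following. *Given a game, can one determine whether any bound of the form (1) holds against second-guessing experts?* The answer depends on the number of outcomes: it is yes for at most four and no for five or more.

Other notions of learnability are known to be undecidable, for reasons involving infinite cardinals [1] or classes of hypotheses specified by programs [3]. Our input is just a finite list of simplices with rational vertices in $\mathbb R^5$. The closest results are topological. Čadek, Krčál, Matoušek, Vokřínek and Wagner [2] proved that the extension problem for continuous mappings is undecidable, and Franek and Krčál [9] applied this to robust solvability of equations. As in [2], we reduce from Hilbert's tenth problem. However, our polyhedron must fit into $\mathbb R^5$, and both the target space and the boundary conditions are dictated by its position there. We therefore use a different construction, with an algebraic idea taken from Dong's work [7] on equations in groups.

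Section 2 describes the protocol and recalls the sufficient condition of [5]. Section 3 gives a necessary and sufficient condition (Theorem 3), and shows that the condition of [5] is not necessary for three outcomes (Theorem 5).

Section 4 contains the main results. Subsection 4.1 gives an algorithm for at most four outcomes, based on equations in free groups (Theorem 6). Subsection 4.2 shows that for five outcomes no algorithm can even separate the games admitting (1) with $c=8$ from the games admitting no bound (Theorem 9).

Section 5 treats a modification of the setting in which the experts see Learner's decision. There undecidability occurs already for a mixable loss and $c=1$ (Theorems 11 and 12). Two technical lemmas are proved in the Appendix.

## 2 Games of Prediction and Second-Guessing Experts

We follow the notation of [5]. A *game* is a pair $(\Omega,\Lambda)$, where $\Omega$ is a set of $d\ge2$ outcomes and $\Lambda\subseteq[0,\infty)^\Omega$ is a non-empty set of predictions. A prediction $\gamma$ suffers loss $\gamma(\omega)$ on outcome $\omega$.

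**Assumption 1.** The set $\Lambda$ is compact and has finitely many connected components, each of them path connected.

We make this assumption throughout; in particular, losses are bounded. A *rational polyhedron* is a finite union of simplices with rational vertices. The game is *polyhedral* if $\Lambda$ is a rational polyhedron, and it is then given to an algorithm as the list of these simplices. The pool of experts $\Theta$ is finite or countable.

> **Protocol 1.** Prediction with Second-Guessing Expert Advice
>
> $L_0:=0$ and $L_0^\theta:=0$ for all $\theta\in\Theta$. For $n=1,2,\dots$:
>
> 1. Each Expert $\theta$ announces a continuous $\Gamma_n^\theta\colon\Lambda\to\Lambda$.
> 2. Learner announces $\gamma_n\in\Lambda$.
> 3. Reality announces $\omega_n\in\Omega$.
> 4. $L_n:=L_{n-1}+\gamma_n(\omega_n)$ and $L_n^\theta:=L_{n-1}^\theta+\Gamma_n^\theta(\gamma_n,\omega_n)$.

Here and below, if the values of a mapping $F$ are functions on $\Omega$, we write $F(x,\omega)$ for $F(x)(\omega)$. All players see all earlier moves.

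Let us call the game *learnable* if there is a constant $c$ with the following property: for every finite pool, Learner has a strategy guaranteeing (1) with some constants $a^\theta$.

For $S\subseteq\Omega$, let $\mathcal P(S)$ be the simplex of distributions concentrated on $S$, and let $\partial\mathcal P(S)$ be the union of its proper faces. The distribution concentrated at $\omega$ is $\delta_\omega$, and $\mathrm E_\pi g=\sum_\omega\pi(\omega)g(\omega)$. We write $x_+$ for $\max(x,0)$. The symbols $\pi_1,\pi_2$ denote homotopy groups, and (co)homology has integer coefficients.

Defensive forecasting gives the following sufficient condition for learnability.

**Theorem 1** ([5, Section 4.1]). *Suppose that $c\ge1$, $\eta>0$ and a continuous $\lambda\colon\mathcal P(\Omega)\to\Lambda$ satisfy*

$$\mathrm E_\pi\exp\bigl(\eta(\lambda(\pi,\cdot)/c-g)\bigr)\le1\qquad\text{for all }\pi\in\mathcal P(\Omega),\ g\in\Lambda. \tag{2}$$

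*Then for any distribution $P_0$ on $\Theta$, Learner can guarantee $L_N\le cL_N^\theta+\frac c\eta\ln\frac1{P_0(\theta)}$.*

## 3 Counter-Forecasts and Loss Bounds

For a component $C'$ of $\Lambda$, put

$$Z(C')=\{\pi\in\mathcal P(\Omega)\mid \mathrm E_\pi g=0\text{ for some }g\in C'\}.$$

This is a subcomplex of $\mathcal P(\Omega)$, possibly empty. It is the union of the faces $\mathcal P(S)$ such that some element of $C'$ vanishes on $S$.

A *counter-forecast* from a component $C$ to a component $C'$ is a continuous mapping $p\colon C\to Z(C')$ such that

$$\gamma(\omega)=0\quad\Longrightarrow\quad p(\gamma,\omega)=0 .$$

Thus $p$ answers each prediction $\gamma$ with a distribution on whose support $\gamma$ always loses something, while some other prediction loses nothing.

### 3.1 A Criterion of Learnability

The prediction that loses nothing need not depend continuously on $\gamma$. The next lemma, proved in the Appendix, shows that a large pool of continuous experts can imitate it anyway. The experts switch between predictions at different places, so that only a few are in transit at once.

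**Lemma 2.** *Let $X$ be a compact metric space, $X'$ a path connected space, $p\colon X\to\mathcal P(\Omega)$ a continuous mapping, and $s\colon p(X)\to X'$ an arbitrary function. Let $h>0$ and $K\ge2$. Then there are continuous $\Gamma^1,\dots,\Gamma^K\colon X\to X'$ with the following property. For every $x\in X$ and all but at most $d$ values of $k$, we have $\Gamma^k(x)=s(\pi)$ for some $\pi\in p(X)$ with $\|\pi-p(x)\|_\infty<h$.*

Let $m$ be the number of components of $\Lambda$, and let $M>0$ be an upper bound on the losses. Call $\epsilon>0$ a *threshold* if, for every component $C'$ and every $g\in C'$, some element of $C'$ vanishes on $\{\omega\mid g(\omega)<\epsilon\}$. Every sufficiently small $\epsilon$ is a threshold. Indeed, if no element of $C'$ vanishes on $S$, then $\min_{g\in C'}\max_{\omega\in S}g(\omega)>0$, and there are finitely many such pairs $(C',S)$.

**Theorem 3.** *The game is learnable if and only if it has a component $C$ from which there is no counter-forecast to any component. In this case, for any threshold $\epsilon$ and any distribution $P_0$ on $\Theta$, Learner can guarantee*

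$$L_N\le cL_N^\theta+cM\ln\frac1{P_0(\theta)},\qquad c=\frac{dmM}{(1-1/\mathrm e)\,\epsilon}. \tag{3}$$

*Otherwise there is $\delta>0$ such that, for every $K\ge2$, Reality and $K$ experts can ensure that at each step Learner loses at least $\delta$ and all but at most $d$ experts lose nothing.*

*Proof.* Suppose that such a component $C$ exists. At step $n$, let $w$ be the distribution on $\Theta$ proportional to $P_0(\theta)\exp(-L_{n-1}^\theta/M)$. Each $\Gamma_n^\theta$ maps $C$ into a single component. Choose a component $C'$ such that the set $\Theta'$ of experts mapping $C$ into $C'$ has $w(\Theta')\ge1/m$. Define continuous mappings on $C$ by

$$\bar g(\gamma)=\frac1{w(\Theta')}\sum_{\theta\in\Theta'}w(\theta)\Gamma_n^\theta(\gamma),\qquad u(\gamma,\omega)=\gamma(\omega)\Bigl(\frac\epsilon d-\bar g(\gamma,\omega)\Bigr)_+ .$$

Suppose that the support $S$ of $u(\gamma,\cdot)$ is non-empty. Then $\sum_{\omega\in S}\bar g(\gamma,\omega)<\epsilon$, so some $\theta\in\Theta'$ has $\Gamma_n^\theta(\gamma,\omega)<\epsilon$ for all $\omega\in S$. Hence $\mathcal P(S)\subseteq Z(C')$.

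Consequently, if $u(\gamma,\cdot)$ were non-zero for all $\gamma\in C$, its normalization would be a counter-forecast from $C$ to $C'$. So Learner can choose $\gamma_n\in C$ with $u(\gamma_n,\cdot)=0$. Then either $\gamma_n(\omega_n)=0$ or $\bar g(\gamma_n,\omega_n)\ge\epsilon/d$. In both cases

$$\gamma_n(\omega_n)\le\frac{dmM}\epsilon\,\ell_n,\qquad\text{where }\ \ell_n=\sum_{\theta\in\Theta} w(\theta)\Gamma_n^\theta(\gamma_n,\omega_n).$$

The rest is the usual analysis of exponential weights [10]. Since $\mathrm e^{-x}\le1-(1-1/\mathrm e)x$ on $[0,1]$,

$$P_0(\theta)\mathrm e^{-L_N^\theta/M}\le\sum_{\theta'\in\Theta}P_0(\theta')\mathrm e^{-L_N^{\theta'}/M}\le\exp\Bigl(-\frac{1-1/\mathrm e}M\sum_{n=1}^N\ell_n\Bigr).$$

Taking logarithms gives (3).

Now suppose that every component $C$ has a counter-forecast to some $C'$. Together these form a continuous mapping $p$ on $\Lambda$. On the compact set of pairs $(\gamma,\omega)$ with $p(\gamma,\omega)\ge1/d$, the loss $\gamma(\omega)$ is positive. Let $\delta>0$ be its minimum.

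Apply Lemma 2 to each pair $C,C'$, with $h=1/d$ and with $s(\pi)\in C'$ such that $\mathrm E_\pi s(\pi)=0$. We obtain continuous $\Gamma^1,\dots,\Gamma^K\colon\Lambda\to\Lambda$, which the experts announce at every step. Reality chooses $\omega_n$ with $p(\gamma_n,\omega_n)\ge1/d$, so Learner loses at least $\delta$.

If $\|\pi-p(\gamma_n)\|_\infty<1/d$, then $\pi(\omega_n)>0$ and hence $s(\pi)$ vanishes at $\omega_n$. So at most $d$ experts lose anything at step $n$. Therefore $L_N\ge\delta N$ and $\min_kL_N^k\le dMN/K$, and (1) fails as soon as $K>cdM/\delta$. ∎

**Remark 4.** Against ordinary experts, (3) is attainable in every game. In that case $\bar g$ is constant, and Learner takes an element of $C'$ vanishing wherever $\bar g<\epsilon/d$. Against $K$ second-guessing experts, one of whom suffers no loss, the theorem gives a dichotomy. Either Learner's loss can be kept at $O(\ln K)$, or it can be forced up to $\delta(K/d-1)$.

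### 3.2 Examples

Every binary game with connected $\Lambda$ is learnable. If $0\in\Lambda$, this is trivial. Otherwise $Z(\Lambda)$ is finite, so a counter-forecast would be a constant $\delta_\omega\in Z(\Lambda)$. This violates the definition at a prediction vanishing on $\omega$.

For $d\ge3$, connectedness is not enough. Let $\Lambda=\mathcal P(\Omega)$: Learner spreads a unit of property over $d$ sites and loses whatever lies on the site chosen by Reality. Here $Z(\Lambda)=\partial\mathcal P(\Omega)$. A counter-forecast maps each proper face into itself, so its restriction to $\partial\mathcal P(\Omega)$ is linearly homotopic to the identity. Such a restriction cannot extend over the simplex, so the game is learnable.

Now remove the interior of an arbitrarily small simplex around the centre. The radial retraction onto $\partial\mathcal P(\Omega)$ becomes a counter-forecast, and the game is no longer learnable.

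Closing the hole differently gives a learnable game outside the scope of Theorem 1.

**Theorem 5.** *There is a learnable polyhedral game with three outcomes and connected $\Lambda$ for which no $c$, $\eta$ and continuous $\lambda$ satisfy (2).*

*Proof.* Attach a handle to the triangle $\mathcal P(\Omega)$ inside $(0,\infty)^3$. The resulting $\Lambda$ is an orientable surface of genus one, which meets the coordinate planes exactly in its boundary circle $Z(\Lambda)=\partial\mathcal P(\Omega)$. This circle is zero in $H_1(\Lambda)$, while a counter-forecast would map it to itself with degree one. So the game is learnable by Theorem 3.

Suppose that $\lambda$ satisfies (2). Jensen's inequality gives $\mathrm E_\pi\lambda(\pi,\cdot)\le c\,\mathrm E_\pi g$ for all $g\in\Lambda$. Hence $\mathrm E_\pi\lambda(\pi,\cdot)=0$ for $\pi\in\partial\mathcal P(\Omega)$. Thus $\lambda$ maps the boundary circle to itself without fixed points, and so with degree one. Since $\lambda$ is defined on the whole triangle, the circle is contractible in $\Lambda$. But it represents the commutator of the two free generators of $\pi_1(\Lambda)$, a contradiction. ∎

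## 4 Deciding Learnability

Adding a *dummy outcome*, on which every prediction loses $1$, changes neither the complexes $Z(C')$ nor the counter-forecasts. So it suffices to give an algorithm for $d=4$ and to prove undecidability for $d=5$.

### 4.1 Games with at Most Four Outcomes

We use two known results.

- *Hopf's extension theorem* [14, Section 8.1]. Let $A$ be a subcomplex of a finite complex $X$ of dimension at most three. A continuous mapping $A\to S^2$ extends to $X$ if and only if the pullback of the generator of $H^2(S^2)$ lies in the image of $H^2(X)\to H^2(A)$.
- *The theorem of Diekert, Gutiérrez and Hagenah* [6], which extends a theorem of Makanin. It is decidable whether a finite system of equations in a free group has a solution with each unknown in a prescribed rational subset. A rational subset is the image of a regular language, and is specified by a finite automaton.

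**Theorem 6.** *There is an algorithm that decides whether a polyhedral game with at most four outcomes is learnable.*

*Proof.* Let $d=4$. Triangulate $\Lambda$ and find its components. If a point of a simplex vanishes on $S$, then so does one of the vertices of the simplex. Hence the complexes $Z(C')$ can be read off from the vertices.

By Theorem 3, it suffices to decide whether there is a counter-forecast from a given $C$ to a given $C'$. Write $Z=Z(C')$. If $0\in C$ there is none, so assume $0\notin C$.

*Case 1: $Z=\partial\mathcal P(\Omega)$, a two-dimensional sphere.* Let $A$ be the subcomplex of the points of $C$ that have a zero coordinate. Define $\nu\colon A\to Z$ by $\nu(\gamma)=\gamma/\sum_\omega\gamma(\omega)$. Any extension of $\nu$ to $C$ is a counter-forecast. Conversely, the restriction of a counter-forecast to $A$ is linearly homotopic to $\nu$ within $Z$, and then $\nu$ extends by the homotopy extension property. So we must decide whether $\nu$ extends.

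Suppose that $C$ contains a 4-simplex. From an interior point of it draw a ray that misses the 2-skeleton and along which all coordinates increase. The last point of the ray in the union of the 4-simplices is interior to a 3-simplex. This 3-simplex is not in $A$ and is a face of exactly one 4-simplex, so the pair can be removed by an elementary collapse. Repeating this, we see that $C$ deformation retracts to a subcomplex of dimension at most three containing $A$.

Hopf's criterion therefore applies. The mapping $\nu$ is linearly homotopic to the simplicial mapping that sends each vertex $\gamma$ to some $\delta_\omega$ with $\gamma(\omega)>0$. So the criterion is a computable system of linear equations over $\mathbb Z$.

*Case 2: $Z\ne\partial\mathcal P(\Omega)$.* Put $Z_S=Z\cap\mathcal P(S)$. Each non-empty $Z_S$ is either a simplex or a proper subcomplex of a 2-sphere, and so collapses to a graph. Its components therefore have free fundamental groups and trivial higher homotopy groups.

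For a simplex $\sigma$ of $C$, let $S(\sigma)$ be the common support of its relative interior points. A continuous mapping $p$ is a counter-forecast if and only if $p(\sigma)\subseteq Z_{S(\sigma)}$ for all $\sigma$. We claim that such a $p$ exists if and only if one can choose

- a vertex $z_v$ of $Z_{S(v)}$ for each vertex $v$ of $C$, and
- an edge path $w_{uv}$ from $z_u$ to $z_v$ in $Z_{S(uv)}$ for each edge $uv$ of $C$, oriented arbitrarily,

so that for each triangle $\sigma$ of $C$ the resulting closed path is contractible in $Z_{S(\sigma)}$.

Indeed, such a choice defines $p$ on the 2-skeleton. It extends over each higher simplex $\sigma$ because the higher homotopy groups of $Z_{S(\sigma)}$ vanish. Conversely, given $p$, join each $p(v)$ to a vertex $z_v$ by a path $\alpha_v$ in $Z_{S(v)}$. Then take $w_{uv}$ homotopic in $Z_{S(uv)}$, with fixed ends, to $\alpha_u^{-1}p(uv)\alpha_v$.

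The conditions for different triangles concern different groups, and we must place them in one group. Call $S$ *active* if $Z_S$ contains a non-contractible loop. We need a subcomplex $Y\subseteq Z$ containing all active $Z_S$, such that a loop in an active $Z_S$ is contractible there if and only if it is contractible in $Y$. Note that a proper subset $S\subset\Omega$ is active only if $Z_S$ is the boundary of a triangle. There are three possibilities.

- If $Z=\mathcal P(\Omega)$, no set is active. Take $Y=Z$.
- If $Z$ has exactly three triangles, it is a disc. The only active $Z_S$ is the boundary of the missing triangle, and we take it as $Y$.
- If $Z$ has at most two triangles, take $Y=Z$. Let $Z_S$ be the boundary of a missing triangle. A 2-chain in $\partial\mathcal P(\Omega)$ that avoids this triangle, and whose boundary is a non-zero multiple of $Z_S$, involves all three other triangles. Hence $\pi_1(Z_S)\to H_1(Z)$ is injective.

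Using a spanning forest of $Y$, fix a homomorphism $h$ from words in the oriented edges of $Z$ to a free group, with the following properties. Reversed edges have inverse images, and a closed edge path in $Y$ is contractible in $Y$ exactly when its image is $1$. Edges outside $Y$ may be sent to $1$. There are finitely many possible $Z$, so these homomorphisms can be built into the algorithm.

The algorithm goes through all choices of the vertices $z_v$. For each edge $uv$, the permitted paths $w_{uv}$ form a regular language, so the unknown $h(w_{uv})$ ranges over a rational subset. Each triangle $\sigma$ with active $S(\sigma)$ contributes one equation, saying that the product around $\partial\sigma$ is $1$. The solvability of this system is decidable by [6]. ∎

### 4.2 Games with Five Outcomes

With five outcomes, $Z(\Lambda)$ can contain a non-contractible loop and a non-contractible sphere at the same time. The action of the loop on the sphere will be used to multiply integers.

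Let $\Omega=\{1,\dots,5\}$, $T_1=\{1,2,5\}$, $T_2=\{1,2,3,4\}$, and

$$Z=\partial\mathcal P(T_1)\cup\partial\mathcal P(T_2),\qquad Y_1=Z\cup\mathcal P(T_2),\qquad Y_2=Z\cup\mathcal P(T_1).$$

The complex $Z$ consists of a circle $t$ and a 2-sphere $e$ sharing an edge, so it is homotopy equivalent to $S^1\vee S^2$. Hence $\pi_1(Z)=H_1(Z)$ is infinite cyclic with generator $t$, and

$$\pi_2(Z)=\mathbb Z[t,t^{-1}]\,e .$$

The Hurewicz mapping from $\pi_2(Z)$ to $H_2(Z)=\mathbb Z$ is evaluation at $t=1$. The complex $Y_1$ is homotopy equivalent to the circle $t$, and $Y_2$ to the sphere $e$.

Call a continuous $f\colon Z\to Z$ *evasive* if $f(\pi,\omega)=0$ whenever $\pi(\omega)=\max\pi$. This will be the boundary condition on counter-forecasts. It prescribes no values, but it can be made to prescribe degrees.

**Lemma 7.**

*(a) For $r=1,2$, there is a continuous $f_r\colon Y_r\to Z$ whose restriction to $Z$ is evasive.*

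*(b) Let $g\colon Y_r\to Z$ be continuous, and let $g|_Z$ be homotopic to an evasive mapping. If $r=1$, then $g|_Z$ acts on $H_1(Z)$ as the identity. If $r=2$, then $g|_Z$ acts on $H_2(Z)$ as multiplication by $-1$.*

*Proof.* (a) Let $\rho_r(\pi)$ be obtained from $\pi$ by moving all the mass outside $T_r$ to the outcome $1$. Then $\rho_r$ maps $Y_r$ into $\partial\mathcal P(T_r)$. Let $f_r(\pi)$ be the distribution on $T_r$ proportional to $(1/5-\rho_r(\pi,\omega))_+$.

Among the coordinates of $\rho_r(\pi)$ in $T_r$, one is zero and one is at least $1/5$. So $f_r(\pi)$ is well defined and lies in $\partial\mathcal P(T_r)\subseteq Z$. If $\omega\in T_r$ and $\pi(\omega)=\max\pi$, then $\rho_r(\pi,\omega)\ge1/5$ and $f_r(\pi,\omega)=0$. For $\omega\notin T_r$ we always have $f_r(\pi,\omega)=0$.

(b) Let $g|_Z$ act on $H_i(Z)$ as multiplication by $d_i$. An evasive mapping has no fixed points, so $1-d_1+d_2=0$ by the Lefschetz theorem. If $r=1$, then $d_2=0$ because $H_2(Y_1)=0$. If $r=2$, then $d_1=0$ because $H_1(Y_2)=0$. ∎

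Consider the four-dimensional space $V=\{y\in\mathbb R^\Omega\mid\sum_\omega y(\omega)=0\}$. Embed $Y_r$ in $V$ by

$$j_r(\pi,\omega)=r\bigl(\pi(\omega)-1/5\bigr).$$

The two images are disjoint, since the least coordinate of $j_r(\pi)$ is $-r/5$.

Given $k$, take the pieces $j_1Y_1$ and $j_2Y_2$, the boundaries of $k$ triangles, and the boundary of one tetrahedron, all disjoint and rational. Join them by a rational polygonal tree meeting each piece in one point, and call the result $G\subset V$.

The polyhedron $G$ is homotopy equivalent to a wedge of $k+1$ circles and two 2-spheres. The group $F=\pi_1(G)$ is free on the class $\tau$ of the circle $j_1t$ and the classes $a_1,\dots,a_k$ of the triangle boundaries. The group $\pi_2(G)$ is a free $\mathbb Z[F]$-module on the class $\tilde e$ of the sphere $j_2e$ and the class $b$ of the tetrahedron boundary.

**Lemma 8.** *Given $k$ and $\xi\in\mathbb Z[F]\tilde e\oplus\mathbb Z[F]b$, one can compute rational polyhedra $R\subset W\subset V$ such that $W$ deformation retracts to $G$, and $R$ is an embedded 2-sphere representing $\xi$ in $\pi_2(W)$ (for a suitable orientation and path to the base point).*

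The proof, which joins parallel copies of the two spheres by tubes, is given in the Appendix.

**Theorem 9.** *From a polynomial $Q\in\mathbb Z[x_1,\dots,x_k]$ one can compute a polyhedral game with five outcomes and connected $\Lambda\subseteq[0,1]^5$ with the following properties. If $Q$ has an integer root, the game is not learnable. If $Q$ has no integer root, then for every $P_0$ Learner can guarantee*

$$L_N\le8L_N^\theta+8\ln\frac1{P_0(\theta)} .$$

*Consequently, learnability of polyhedral games is undecidable for every fixed $d\ge5$.*

*Proof.* Write $Q=\sum_\alpha c_\alpha x_1^{\alpha_1}\cdots x_k^{\alpha_k}$, where $|\alpha|=\sum_i\alpha_i\le D$. Apply Lemma 8 to

$$\xi=\sum_\alpha c_\alpha(\tau-1)^{D-|\alpha|}(a_1-1)^{\alpha_1}\cdots(a_k-1)^{\alpha_k}\,\tilde e\;+\;(\tau-1)^{D+1}b .$$

Let $X\subset V\times[0,\infty)$ be the union of

- the cylinders $j_1Z\times[0,1]$ and $j_2Z\times[0,1]$,
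- the set $W\times\{1\}$, which we identify with $W$, and
- the cone over $R\times\{1\}$ with apex $(0,2)$.

This is a connected rational polyhedron. The cone is a 3-ball attached to $W$ along $R$.

The formula

$$\Phi(y,s)(\omega)=s+\max y-y(\omega)$$

defines a rational piecewise linear homeomorphism of $V\times[0,\infty)$ onto $[0,\infty)^\Omega$. Its inverse is given by $s=\min\gamma$ and $y(\omega)=\frac15\sum_o\gamma(o)-\gamma(\omega)$. Put $\Lambda_0=\Phi(X)$.

If $s>0$, the prediction $\Phi(y,s)$ has no zero coordinates. The prediction $\Phi(j_r\pi,0)$ vanishes exactly on the outcomes where $\pi$ is maximal. For $\pi\in Z$ these outcomes span a face of $Z$, and every face arises in this way from its barycentre. Therefore $Z(\Lambda_0)=Z$. Moreover, a counter-forecast for $\Lambda_0$ is the same thing as a continuous $p\colon X\to Z$ for which both mappings $\pi\mapsto p(j_r\pi,0)$ are evasive. We show that such a $p$ exists if and only if $Q$ has an integer root.

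For an integer $x$, let $[x]=(t^x-1)/(t-1)$. This is a Laurent polynomial whose value at $t=1$ is $x$. Suppose that a continuous $p\colon W\to Z$ induces

$$p_*\tau=t,\qquad p_*a_i=t^{x_i},\qquad p_*\tilde e=E(t)\,e,\qquad p_*b=U(t)\,e, \tag{4}$$

where $x_i\in\mathbb Z$ and $E,U\in\mathbb Z[t,t^{-1}]$. Since $p_*$ respects the action of $\pi_1$ on $\pi_2$, we get

$$p_*\xi=(t-1)^D\Bigl(E(t)\,Q([x_1],\dots,[x_k])+(t-1)U(t)\Bigr)e. \tag{5}$$

(Expressing equations on the exponents $x_i$ through divisibility by powers of $t-1$ is the idea taken from [7].)

Let $p$ be a counter-forecast. The cylinders show that the mappings $\pi\mapsto p(j_r\pi,1)$, defined on $Y_r$, satisfy the condition of Lemma 7(b). Hence (4) holds for some $x_i$, $E$ and $U$ with $E(1)=-1$. Since $p$ is defined on the cone, $p_*\xi=0$. Cancelling $(t-1)^D$ in (5) and setting $t=1$ gives $Q(x_1,\dots,x_k)=0$.

Conversely, let $(x_1,\dots,x_k)$ be an integer root of $Q$. Put $p(j_r\pi,s)=f_r(\pi)$ on the cylinders and on the sets $j_rY_r\times\{1\}$, where $f_r$ is given by Lemma 7(a). Extend $p$ over the tree arbitrarily, and over the triangle boundaries so that $p_*a_i=t^{x_i}$. Then $p_*\tau=t$ by Lemma 7(b), and $E$ is determined.

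The Laurent polynomial $Q([x_1],\dots,[x_k])$ vanishes at $t=1$, so

$$U(t)=-E(t)\,\frac{Q([x_1],\dots,[x_k])}{t-1}$$

belongs to $\mathbb Z[t,t^{-1}]$. Define $p$ on the tetrahedron boundary so that $p_*b=U(t)e$, and extend $p$ from $G$ to $W$ by the retraction. By (5), $p|_R$ is null-homotopic, so $p$ extends over the cone. The result is a counter-forecast.

It remains to normalize the losses. By linear programming, compute a rational threshold $\epsilon$ for $\Lambda_0$ and a rational bound $M>\epsilon$ on its losses. Apply to every coordinate the piecewise linear homeomorphism $[0,M]\to[0,1]$ that takes $0,\epsilon,M$ to $0,0.99,1$. Let $\Lambda$ be the image of $\Lambda_0$. Zero coordinates are preserved, so the existence of a counter-forecast is unaffected, and $0.99$ is a threshold for $\Lambda$. Theorem 3 now gives both claims, since $5/(0.99(1-1/\mathrm e))<8$.

The last statement follows by adding dummy outcomes, because the existence of an integer root is undecidable [13]. ∎

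**Remark 10.** There is a polynomial that has an integer root if and only if ZFC is inconsistent. For the corresponding game, if ZFC is consistent, Learner has the guarantee with the constant $8$, but ZFC cannot prove that the game is learnable.

## 5 Experts Who See Learner's Decision

So far a decision has been identified with its vector of losses. This is harmless for ordinary experts. A second-guessing expert, however, may be able to distinguish two decisions with equal losses, such as two parameter settings that produce the same forecast. We show that this matters even in the Brier game,

$$\lambda^{\mathrm B}(\pi,\omega)=\|\pi-\delta_\omega\|_2^2 .$$

Let the decision set $X$ be a finite connected simplicial complex. Let $f\colon X\to\mathcal P(\Omega)$ be surjective, linear on simplices, and rational at the vertices. Modify Protocol 1 so that Learner announces $x_n\in X$, the experts announce continuous $\Gamma_n^\theta\colon X\to X$, and a decision $x$ suffers loss $\lambda^{\mathrm B}(f(x),\omega)$. The set of loss vectors is the same for all such $f$.

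Put $A=f^{-1}(\partial\mathcal P(\Omega))$. In the terminology of dimension theory, $f$ is *essential* if $f|_A$ has no continuous extension $X\to\partial\mathcal P(\Omega)$.

**Theorem 11.** *If $f$ is essential, Learner can guarantee $L_N\le L_N^\theta+\ln(1/P_0(\theta))$. Otherwise there are $\delta>0$ and a finite pool of experts who, together with Reality, can force $L_N\ge\min_\theta L_N^\theta+\delta N$ for all $N$.*

*Proof.* We use a classical fact (cf. [12]): $f$ is essential if and only if every continuous $p\colon X\to\mathcal P(\Omega)$ agrees with $f$ at some point. To see this, identify $\mathcal P(\Omega)$ with a round ball. If $p\ne f$ everywhere, the point where the ray from $p(x)$ through $f(x)$ leaves the ball gives an extension of $f|_A$. Conversely, the antipode of an extension differs from $f$ everywhere.

Let $f$ be essential. At step $n$, take the distribution $w$ proportional to $P_0(\theta)\exp(-L_{n-1}^\theta)$, and put

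$$q(x,\omega)=\sum_\theta w(\theta)\exp\bigl(\lambda^{\mathrm B}(f(x),\omega)-\lambda^{\mathrm B}(f(\Gamma_n^\theta(x)),\omega)\bigr).$$

The Brier loss is proper and 1-mixable [19], so it satisfies (2) with $c=\eta=1$ [5, Section 3.4]. Hence $\mathrm E_{f(x)}q(x,\cdot)\le1$ for all $x$.

Let $u(x,\omega)=(q(x,\omega)-1)_+$ and $v(x)=\sum_\omega u(x,\omega)$. The continuous mapping $(f+u)/(1+v)$ agrees with $f$ at some point $x_n$, which Learner announces. At this point $u(x_n,\cdot)=v(x_n)f(x_n)$. If $v(x_n)>0$, then $q(x_n,\cdot)>1$ on the support of $f(x_n)$, which is impossible. So $q(x_n,\cdot)\le1$. Therefore $\sum_\theta P_0(\theta)\exp(L_n-L_n^\theta)$ never increases, and the bound follows.

Now let $f$ be inessential. Choose a continuous $p$ and $\delta>0$ such that $\|p(x)-f(x)\|_2^2\ge3\delta$ for all $x$. Since

$$\mathrm E_{p(x)}\bigl(\lambda^{\mathrm B}(f(x),\cdot)-\lambda^{\mathrm B}(p(x),\cdot)\bigr)=\|p(x)-f(x)\|_2^2,$$

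Reality can choose an outcome on which $f(x_n)$ loses at least $3\delta$ more than $p(x_n)$.

Apply Lemma 2 with $X'=X$ and $s(\pi)\in f^{-1}(\pi)$. Take $h$ so small that forecasts within $h$ of each other have losses within $\delta$ of each other. At each step, Learner loses at least $2\delta$ more than each expert, with at most $d$ exceptions. All losses lie in $[0,2]$, so for large $K$ Learner loses at least $\delta$ more than the average of the $K$ experts. ∎

Theorem 11 turns the question about regret into an extension problem with target $S^{d-2}$. The algorithmic status of that problem, for simplicial mappings defined on a subcomplex of a finite complex, is known. It is decidable for $S^0$ and $S^1$ [9, Lemma 2.4] and for spheres of odd dimension at least three [16]. It is undecidable for each sphere of even dimension at least two [2, Theorem 1.1(a)]. The same results are applied to robust roots in [9].

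**Theorem 12.** *Fix $d\ge2$. There is an algorithm that determines from $(X,f)$ which case of Theorem 11 holds if and only if $d=2$ or $d$ is odd.*

*Proof.* The set $A$ is a subcomplex, and $f|_A$ is homotopic to a computable simplicial mapping, as in Case 1 of Theorem 6. This gives the algorithm for $d=2$ and for odd $d$.

Let $d\ge4$ be even, and take an instance $A_0\subseteq X_0$, $g\colon A_0\to\partial\mathcal P(\Omega)$ of the extension problem. After a barycentric subdivision, every simplex with all its vertices in $A_0$ lies in $A_0$. Send the vertices outside $A_0$ to the centre of $\mathcal P(\Omega)$ and extend $g$ linearly. The preimage of $\partial\mathcal P(\Omega)$ is then exactly $A_0$.

To obtain surjectivity, add $d$ disjoint simplices, mapped isomorphically onto the cones from the centre over the facets of $\mathcal P(\Omega)$. To obtain connectedness, add a vertex mapped to the centre and join it by one edge to each component. Each new simplex retracts onto its base facet, and the sphere is path connected, so these additions do not affect extendability. The resulting $f$ is essential if and only if $g$ does not extend to $X_0$. ∎

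## Appendix

*Proof of Lemma 2.* For $k=1,\dots,K$, consider the pairwise disjoint open sets

$$I_k=\bigcup_{i\in\mathbb Z}\Bigl(h\bigl(i+\tfrac{k-1}K\bigr),\,h\bigl(i+\tfrac kK\bigr)\Bigr)$$

and the closed sets $D_k=\{x\in X\mid p(x,\omega)\notin I_k\text{ for all }\omega\}$. Each of the $d$ coordinates of $p(x)$ lies in at most one $I_k$. So every $x$ belongs to all but at most $d$ of the sets $D_k$.

The complement of $I_k$ consists of disjoint closed intervals of length less than $h$. Split $D_k$ according to the intervals that contain the coordinates of $p(x)$. This gives finitely many disjoint non-empty closed pieces. Choose a point $x_i$ in the $i$th piece; then $\|p(x)-p(x_i)\|_\infty<h$ on that piece.

Take a path $\varphi\colon[0,1]\to X'$ passing through all the points $s(p(x_i))$, say at times $t_i$. The function equal to $t_i$ on the $i$th piece is continuous on $D_k$. By Tietze's theorem it extends to a continuous $\psi\colon X\to[0,1]$. Put $\Gamma^k=\varphi\circ\psi$. ∎

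*Proof of Lemma 8.* Take a rational triangulation of a large simplex in $V$ that contains $G$ as a subcomplex in its interior. Let $W$ be the second derived neighbourhood of $G$. It is computable and deformation retracts to $G$.

We first show that $R$ exists, by the tubing construction that is standard in four-dimensional topology. Write

$$\xi=\sum_{i=1}^l\pm g_ib_i,\qquad g_i\in F,\quad b_i\in\{\tilde e,b\},\quad l\ge1$$

(if $\xi=0$, write it as $b-b$). The spheres representing $\tilde e$ and $b$ are disjoint boundaries of tetrahedra, each lying in a hyperplane of $V$. Round their corners and translate them slightly in the directions normal to these hyperplanes. This gives pairwise disjoint smooth spheres $R_1,\dots,R_l$ in the interior of $W$, where $R_i$ is a copy of the sphere $b_i$. Give $R_i$ an orientation and a path to the base point so that it represents the $i$th term.

Suppose that the sum of the first $i<l$ terms is represented by a smooth oriented sphere $R'$, with a path to the base point, and that $R'$ is disjoint from $R_{i+1},\dots,R_l$. The paths of $R'$ and $R_{i+1}$ combine into a path from $R'$ to $R_{i+1}$. Since $1+2<4$, a small perturbation makes it an embedded arc in the interior of $W$ that meets the spheres only at its ends, where it is normal to them.

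Thicken the arc to a thin ball $D^2\times[0,1]$ that meets the spheres exactly in $D^2\times\{0,1\}$. Replace these two discs by the tube $\partial D^2\times[0,1]$. The normal space of the arc is three-dimensional, and in such a space any oriented plane can be rotated into any other. So the thickening can be chosen to match the orientations of both spheres. The result is an embedded sphere that represents the sum of the first $i+1$ terms and is disjoint from the remaining copies.

By induction, $\xi$ is represented by a smooth embedded sphere in the interior of $W$. Approximate it by a simplexwise linear embedding and move the vertices to nearby rational points. This preserves injectivity and the homotopy class.

It remains to find such a sphere effectively. From the expression for $\xi$, write down a rational piecewise linear mapping $s_0\colon S^2\to G$ representing it, where $S^2$ is the boundary of a standard tetrahedron. By the above and relative simplicial approximation, there is a rational piecewise linear homotopy in $W$ from $s_0$ to an injective mapping. For a given rational piecewise linear mapping $S^2\times[0,1]\to V$, one can decide whether its image lies in $W$, whether it starts at $s_0$, and whether it ends at an injective mapping. Exhaustive search therefore finds such a homotopy, and the image of its final mapping is $R$. ∎
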